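\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ep}{\mathbb{E}}
\newcommand{\XS}{\mathcal{X}}
\newcommand{\YS}{\mathcal{Y}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\AS}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Deq}{\Delta_{\mathrm{eq}}}
\newcommand{\Dord}{\Delta_{\mathrm{ord}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Graph-based Bounds for Learning\\ Equivalence Relations and Total Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rate of uniform convergence for \emph{equivalence relations} and \emph{total orders} when the labeled examples are the $m$ edges of a nearly regular graph $G$ on $n$ i.i.d.\ instances. London, Huang and Getoor treat all binary relations together and assign every regular graph the same effective training size, $n/2$. We show that the true rate depends on the type of relation, and that it can depend on more than the degrees of $G$. Let $d$ be the slice dimension of the hypothesis class, so that labeling all pairs gives the rate $\sqrt{d/n}$. For equivalence relations, the worst-case rate is $\Theta(\sqrt{d/n}+\phi_G(d))$, where $\phi_G(d)$ is the largest fraction of edges retained when $G$ is cut into pieces of at most $d$ vertices. For total orders, it is $\Theta(\sqrt{d/n}+\sqrt{d/m}\,\ln(n/d))$, whatever the shape of $G$. Both formulas hold up to absolute constants for every such $G$ and all $3\le d\le n$. To match the all-pairs rate, ranking therefore needs order $n\ln^2(n/d)$ labels, while entity resolution needs order $n^{3/2}/\sqrt d$ labels on a graph that cannot be cheaply cut into small pieces.
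\end{abstract}

\section{Introduction}

We study how well the training error of a learned \emph{transitive} relation predicts its risk. The setting is that of \citet{london13}. A labeler receives $n$ i.i.d.\ instances, picks $m$ pairs without looking at their values, and reports whether each pair satisfies a target relation. The chosen pairs form a graph $G$ of maximum degree $\rho$. London et al.\ identify $m/\rho$ as the effective training size, and conclude that a helpful labeler should use a regular graph, any of which attains the optimum $n/2$. Their two guiding examples are equivalence relations (entity resolution) and total orders (ranking). We ask for the best bound that is true for these two examples, on each regular graph.

The difficulty is that the natural hypothesis classes are large. The partitions of $\mathbb R^p$ into arbitrarily many boxes have infinite VC dimension as a class of functions on pairs, and so do the interleavings of two sorted lists. Both classes converge uniformly when all pairs are labeled, because fixing one argument of the relation leaves a class of finite VC dimension $d$, called the \emph{slice dimension} (Section~\ref{sec:prelims}). An edge-coloring argument cannot exploit this. It reduces $G$ to a matching, on which uniform convergence may fail entirely.

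In Section~\ref{sec:graph}, we introduce the quantity $\phi_G(d)$, the largest fraction of edges that lie inside the parts of a partition into sets of at most $d$ vertices. We also prove that a small set drawn from a VC class has only $O(d)$ vertices in its densely connected core. In Section~\ref{sec:bounds}, we show that the worst-case uniform deviation between risk and training error is, up to absolute constants,
\[
\sqrt{\frac dn}+\phi_G(d)\quad\text{for equivalence relations,}
\qquad
\sqrt{\frac dn}+\sqrt{\frac dm}\,\ln\frac nd\quad\text{for total orders.}
\]
For equivalence relations the lower bound is simple, and the work lies in showing that $\phi_G(d)$ is the only obstruction. For total orders, the lower bound comes from a family of orders that can be adjusted independently at every scale, although its initial segments have VC dimension at most two. We also find that the general Rademacher bound of \citet{london13} is false as stated. In Section~\ref{sec:subsampling}, we compare labelers. Two labelers with the same $n$ and $m$, and essentially the same degrees, can have deviations of order $1$ and $n^{-1/3}$.

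\subsection{Related Work}

Chromatic bounds for learning from dependent examples are due to \citet{usunier06}, and \citet{london13} apply them to labeled pairs. \citet{wang17} handle irregular graphs by reweighting the examples. \citet{maurer22} and \citet{ke26} prove concentration inequalities for a single function summed over the edges of a fixed graph.

When all pairs are labeled, ranking and clustering are analyzed through $U$-processes \citep{clemencon08,clemencon14}. \citet{clemencon16} show that $O(n)$ random pairs preserve the resulting bounds, provided the losses form a VC-major class \emph{on pairs}. Without that assumption, our lower bounds show that nearly regular graphs with $O(n)$ edges do not suffice for either problem.

\citet{livni19} and \citet{coregliano24} identified the slice dimension, under other names, as the parameter governing the all-pairs case. \citet{holzman26} extend the theory beyond product distributions. They also observe, using permutation graphs, that the empirical mean over disjoint pairs can fail for such classes. Our lower bound $\phi_G(d)$ is a direct extension of that example. We know of no earlier matching upper bound on sparse graphs.

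The closest precedent for our result on orders comes from matching theory. An interleaving of two fixed chains corresponds to a lower layer in the unit square, and the uniform deviation of lower layers on $m$ independent points has order $(\ln m)^{3/4}/\sqrt m$ \citep{shor86,leighton89}. To our knowledge, this was the strongest lower bound available for orders of bounded slice dimension. We raise the exponent from $3/4$ to $1$, prove that it cannot be raised further, and find the dependence on $d$ and $G$.

Our proofs borrow three ideas. Collecting a gain at each of logarithmically many scales goes back to \citet{ajtai84} and \citet{shor86}. Counting vertex sets through small fingerprints follows \citet{kleitman82}. The symmetrization of degenerate $U$-processes is standard \citep{delapena99}.

\section{Preliminaries}
\label{sec:prelims}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The value of $C$ may change from line to line.

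\subsection{Problem Setting}

Let $X_1,\dots,X_n$ be drawn i.i.d.\ from a distribution $\mu$ on $\XS$. A labeler is a simple graph $G=([n],E)$ with $m\ge1$ edges, chosen independently of the instances. Each edge has an arbitrary fixed orientation $(i,j)$. Let $\rho_i$ be the degree of $i$, and let $\rho=\max_i\rho_i$. Throughout, $G$ is \emph{nearly regular}, meaning that $\rho$ is at most twice the average degree:
\[
\rho n/4\le m\le\rho n/2 .
\]

A relation is a measurable function $\XS^2\to\{0,1\}$. The classes of an equivalence relation are its \emph{clusters}. For a total order $h$, we write $x\le_h y$ when $h(x,y)=1$. A \emph{down-set} is a set that contains everything below each of its elements. Hypothesis classes are countable, so by monotone convergence we may take them to be finite when proving upper bounds.

\begin{definition}[Slice Dimension]
The \emph{slice dimension} of a class $\HS$ of relations is the largest VC dimension of $\{h(x,\cdot):h\in\HS\}$ or $\{h(\cdot,x):h\in\HS\}$, over all $x\in\XS$.
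\end{definition}

Transitivity makes this control uniform in $x$.

\begin{lemma}
\label{lem:trans}
Let $\HS$ have slice dimension at most $d$, where $d\ge1$. If $\HS$ consists of equivalence relations, the family of all their clusters has VC dimension $O(d)$. If $\HS$ consists of total orders, the same holds for the family of all their down-sets.
\end{lemma}
\begin{proof}
If the clusters shatter $T$ and $x\in T$, then the slices at $x$ shatter $T\setminus\{x\}$. Suppose the down-sets shatter $T$, with $|T|\ge d$. A nonempty intersection of a down-set with $T$ is also cut out by a slice at its largest element. Sauer's lemma gives $2^{|T|}-1\le|T|(e|T|/d)^d$, so $|T|=O(d)$.
\end{proof}

We will twice \emph{lift} a class of orders from $\XS$ to $\XS\times[0,1]$, by using the second coordinate to break ties in the first. Lifting preserves the slice dimension. Indeed, in a slice at $(x,\xi)$, a point $(x,\xi')$ has a label that does not depend on $h$, and a point $(y,\xi')$ with $y\ne x$ has the label of $y$.

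\subsection{Generalization}

For $f:\XS^2\to\mathbb R$, let
\[
Pf=\int f\,d\mu^2,\qquad S(f)=\sum_{(i,j)\in E}f(X_i,X_j).
\]
Given a target relation $r$, the loss of $h$ is $\ell_h=|h-r|$. Its \emph{defect} is its risk minus its training error, $\Delta(h)=P\ell_h-S(\ell_h)/m$.

\begin{definition}[Worst-case Defect]
Let $\Deq(G,d)$ be the supremum of $\Ep\sup_{h\in\HS}|\Delta(h)|$ over all $(\XS,\mu)$, all target equivalence relations $r$, and all classes $\HS$ of equivalence relations with slice dimension at most $d$. Define $\Dord(G,d)$ in the same way for total orders.
\end{definition}

Changing one instance moves $\sup_h|\Delta(h)|$ by at most $4/n$. By McDiarmid's inequality, it lies within $O(\sqrt{\ln(2/\delta)/n})$ of its mean with probability $1-\delta$, so we only study the mean.

\section{Properties of the Labeling Graph}
\label{sec:graph}

This section develops the two graph properties that our bounds rely on. For $T\subseteq[n]$, let $e(T)$ be the number of edges with both ends in $T$.

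\subsection{Fragmentation}

\begin{definition}[Retained Fraction]
Let $\phi_G(s)$ be the maximum of $\frac1m\sum_a e(T_a)$ over all partitions $\{T_a\}$ of $[n]$ into sets of size at most $s$.
\end{definition}

Thus $\phi_G(s)=1$ if all components of $G$ have at most $s$ vertices. It is small if $G$ is a small-set expander, in the sense that most edges touching any set of at most $s$ vertices leave that set.

\begin{lemma}
\label{lem:phi}
For integers $d\ge2$ and $K\ge1$, we have $\phi_G(d)\ge n/(8m)$ and $\phi_G(Kd)\le2K\phi_G(d)$.
\end{lemma}
\begin{proof}
Greedy coloring splits $E$ into at most $2\rho$ matchings, so $\phi_G(2)\ge1/(2\rho)\ge n/(8m)$. For the second claim, pad each part to size $Kd$ with dummy vertices, and split it uniformly at random into $K$ sets of size $d$. An edge inside a part survives with probability $(d-1)/(Kd-1)\ge1/(2K)$.
\end{proof}

\subsection{Cores}

For real $k>0$, the \emph{$k$-core} of $T\subseteq[n]$ is what remains after repeatedly deleting vertices that have fewer than $k$ remaining neighbors in $T$. The \emph{traces} of a family $\AS$ of subsets of $\XS$ are the sets $\{i:X_i\in A\}$, for $A\in\AS$. We fix a sufficiently small absolute constant $\alpha_0>0$, and write
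\[
\alpha=d/n,\qquad t=3d\ln(1/\alpha).
\]
If $\AS$ has VC dimension at most $d$ and $\alpha\le\alpha_0$, Sauer's lemma shows that there are at most $(e/\alpha)^d\le\alpha^{-2d}$ traces. A direct union bound over them would suggest cores of size $d\ln(1/\alpha)$. The next lemma removes the logarithm.

\begin{lemma}
\label{lem:core}
Let $\AS$ have VC dimension at most $d$, with $\alpha\le\alpha_0$. Fix $p\in(0,1)$ and let $k=4000+\alpha^{-0.1}p\rho$. With probability at least $1-\alpha$, the $k$-core of every trace of size at most $pn$ has at most $80d$ vertices.
\end{lemma}
\begin{proof}
Assume $k\le\rho$, since otherwise all cores are empty. We first count the sets $W$ of size $s$ that induce minimum degree at least $k$. Sample each vertex of $W$ with probability $1/100$. By the Chernoff bound, a given vertex of $W$ has fewer than $k/200$ sampled neighbors with probability at most $e^{-k/800}\le1/100$. Add all such vertices to the sample. For some outcome, this gives $W_0\subseteq W$ with $|W_0|\le s/50$ such that every vertex of $W\setminus W_0$ has at least $k/200$ neighbors in $W_0$. At most $4\rho s/k$ vertices of $G$ have that many neighbors in $W_0$. Hence $W_0$ determines a superset of $W$ of size at most $5\rho s/k$, and the number of sets $W$ is at most
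\[
(50en/s)^{s/50}\,(5e\rho/k)^s .
\]

Permuting the instances uniformly at random does not change their law. Conditioned on the instances before permutation, each trace becomes a uniformly random set of its size. If that size is at most $pn$, the trace contains a given $W$ with probability at most $p^s$. Since $p\rho/k\le\alpha^{0.1}$, the probability that it contains some $W$ of a given size $s\ge d$ is at most
\[
\big[(50e/\alpha)^{1/50}\cdot5e\,\alpha^{0.1}\big]^s\le\alpha^{s/20}.
\]
The sum over $s>80d$ is at most $\alpha^{4d}$. A union bound over the traces completes the proof.
\end{proof}

\section{Generalization Bounds}
\label{sec:bounds}

In this section, we collect the probabilistic tools and then prove matching upper and lower bounds for each type of relation.

\subsection{Concentration Inequalities}

We use two standard facts.

\begin{fact}[\citealp{haussler95}; \citealp{vershynin18}, Chapter 8]
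\label{fact:vc}
Let $\AS$ have VC dimension at most $d$, where $d\ge1$.
\begin{enumerate}
\item[(a)] For any probability measure $\nu$ and $0<\epsilon\le1/2$, the family $\AS$ can be partitioned into at most $\epsilon^{-Cd}$ subfamilies, within each of which $\nu(A\triangle A')\le\epsilon$.
\item[(b)] For fixed functions $a_i:\XS\to[-1,1]$,
\[
\Ep\sup_{A\in\AS}\Big|\sum_{i=1}^n\big((a_i\one_A)(X_i)-\Ep(a_i\one_A)(X_i)\big)\Big|\lesssim\sqrt{dn}.
\]
\end{enumerate}
\end{fact}

Part (b) is the usual VC bound, with the weights removed by symmetrization and contraction.

\begin{fact}[\citealp{vershynin18}, Section 6.2]
\label{fact:chaos}
Let $M$ be a real matrix, and let $\sigma,\sigma'$ be independent vectors of independent uniform signs. Then $\Ep\exp(\lambda\sigma^\top M\sigma')\le\exp(\lambda^2\|M\|_F^2)$ whenever $|\lambda|\,\|M\|_{\rm op}\le1/2$. Consequently, for every $x>0$,
\[
\Pr\big[|\sigma^\top M\sigma'|>2\sqrt x\,\|M\|_F+2x\|M\|_{\rm op}\big]\le2e^{-x}.
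\]
\end{fact}

To check the constants, note that replacing signs by Gaussians only increases the moment generating function. It then equals $\prod_i(1-\lambda^2s_i^2)^{-1/2}$, where the $s_i$ are the singular values of $M$.

We symmetrize over instances. Write the Hoeffding decomposition as
\[
f(x,y)=Pf+f_1(x)+f_2(y)+f^\circ(x,y),
\]
where $f_1(x)=\int f(x,y)\,d\mu(y)-Pf$ and $f_2$ is analogous. Let $U$ be a uniformly random subset of $[n]$, and let $E'=\{(i,j)\in E:i\in U,\ j\notin U\}$. Let $\sigma_1,\dots,\sigma_n$ be uniform signs, with all these choices independent. Define
\[
\Lambda(f)=\sum_{(i,j)\in E}\big(f_1(X_i)+f_2(X_j)\big),\qquad
\Gamma(f)=\sum_{(i,j)\in E'}\sigma_i\sigma_jf(X_i,X_j).
\]

\begin{lemma}
\label{lem:sym}
For any finite class of bounded functions $f$,
\[
\tfrac15\,\Ep\max_f|\Lambda(f)|\le\Ep\max_f|S(f)-mPf|\le\Ep\max_f|\Lambda(f)|+16\,\Ep\max_f|\Gamma(f)|.
\]
\end{lemma}
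\begin{proof}
Let $Z(f)=S(f)-mPf=\Lambda(f)+S(f^\circ)$. Resample each instance independently with probability $1/2$. Given the original instances, the new value of $Z(f)$ has expectation $Z'(f)=\Lambda(f)/2+S(f^\circ)/4$. Since $\Lambda=4Z'-Z$, Jensen's inequality gives the first bound.

For the second, each edge lies in $E'$ with probability $1/4$. By Jensen's inequality, we may restrict $S(f^\circ)$ to $E'$ at the cost of a factor $4$. With an independent copy $X'$ of the sample, we may then replace $f^\circ(X_i,X_j)$ by
\[
f(X_i,X_j)-f(X_i',X_j)-f(X_i,X_j')+f(X_i',X_j').
\]
Exchanging $X_i$ with $X_i'$ negates this expression on every edge at $i$, so inserting the factors $\sigma_i\sigma_j$ preserves the joint law. No vertex is both a head and a tail in $E'$. Therefore each of the four resulting processes has the law of $\Gamma$.
\end{proof}

Every loss class below has the form $\ell_h=f_0+wh$, where $0\le f_0\le1$ and $|w|\le1$ do not depend on $h$. For example, one can take $f_0=r$ and $w=1-2r$. The variance of $S(f_0)$ is at most $m\rho$. To bound $\Lambda(wh)$, move the integral over the other argument outside the supremum, and apply Fact~\ref{fact:vc}(b) to each slice. For any class of slice dimension at most $d$, Lemma~\ref{lem:sym} then yields
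\begin{equation}
\label{eq:reduction}
\Ep\max_h|\Delta(h)|\lesssim\sqrt{\frac dn}+\frac1m\,\Ep\max_h|\Gamma(wh)|.
\end{equation}

The next two lemmas bound $\Gamma$ on finite classes and on traces.

\begin{lemma}
\label{lem:max}
For any $N$ functions with $|f|\le1$ and $Pf^2\le v$,
\[
\Ep\max_f|\Gamma(f)|\lesssim\sqrt{mv\ln(2N)}+\rho\ln(2N).
\]
\end{lemma}
\begin{proof}
Given the instances and $U$, the matrix of $\Gamma(f)$ has operator norm at most $\rho$. Let $|\lambda|\le1/(2\rho)$. Apply Fact~\ref{fact:chaos}, and then H\"older's inequality over a partition of $E$ into $2\rho$ matchings:
\[
\Ep e^{\lambda\Gamma(f)}\le\Ep e^{\lambda^2S(f^2)}\le\big(Pe^{2\rho\lambda^2f^2}\big)^{m/(2\rho)}\le e^{2\lambda^2mv}.
\]
Thus $\Ep\max_f|\Gamma(f)|\le\ln(2N)/\lambda+2\lambda mv$ for $0<\lambda\le1/(2\rho)$. Optimizing over $\lambda$ gives the claim.
\end{proof}

\begin{lemma}
\label{lem:local}
Let $\AS$ have VC dimension at most $d$, with $\alpha\le\alpha_0$, and fix $w:\XS^2\to[-1,1]$. Let $\Gamma_T$ be the part of the sum $\Gamma(w)$ that comes from edges inside $T$. With probability at least $1-6\alpha$, every trace $T$ satisfies
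\begin{align}
|\Gamma_T|&\lesssim\sqrt{t\,e(T)}+t\rho,\label{eq:large}\\
|\Gamma_T|&\lesssim e(W)+\min\big\{|T|,\sqrt{t\,e(T)}\big\}+t\big(\sqrt\rho+\alpha^{0.15}\rho\big)&&\text{if }|T|\le\alpha^{0.4}n,\label{eq:medium}\\
|\Gamma_T|&\lesssim e(W)+(1+\sqrt\alpha\,\rho)|T|&&\text{if }|T|\le\alpha^{0.6}n.\label{eq:small}
\end{align}
In each of the last two bounds, $W$ is some subset of $T$ with at most $80d$ vertices.
\end{lemma}
\begin{proof}
Condition on the instances and $U$. If one matrix is assigned to each trace, the tail bound of Fact~\ref{fact:chaos} with $x=t$ holds for all of them, except with probability $2e^{-t}\alpha^{-2d}\le2\alpha$. The matrix of $\Gamma_T$ has squared Frobenius norm at most $e(T)$ and operator norm at most $\rho$. This proves \eqref{eq:large}.

For \eqref{eq:medium}, use Lemma~\ref{lem:core} with $p=\alpha^{0.4}$, so that $k=4000+\alpha^{0.3}\rho$. Let $W$ be the $k$-core of $T$. Its edges contribute at most $e(W)$. Charge every other edge in $T$ to the endpoint that is deleted first, so that each vertex is charged fewer than $k$ times. The matrix $M$ of the non-core terms satisfies $\|M\|_F^2\le\min\{e(T),k|T|\}$. Its entries charged to rows number at most $k$ per row and $\rho$ per column, and the reverse holds for those charged to columns. Schur's test gives $\|M\|_{\rm op}\le2\sqrt{k\rho}$. Now apply Fact~\ref{fact:chaos}, together with
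\[
\sqrt{tk|T|}\le|T|+tk,\qquad k+\sqrt{k\rho}\lesssim\sqrt\rho+\alpha^{0.15}\rho .
\]

For \eqref{eq:small}, use Lemma~\ref{lem:core} with $p=\alpha^{0.6}$, so that $k=4000+\sqrt\alpha\,\rho$. Then $|\Gamma_T|\le e(T)\le e(W)+k|T|$. The four failure probabilities sum to at most $6\alpha$.
\end{proof}

Finally, we verify that no labeler improves on the classical rate.

\begin{lemma}
\label{lem:classical}
For $1\le d\le n$, both $\Deq(G,d)$ and $\Dord(G,d)$ are $\gtrsim\sqrt{d/n}$.
\end{lemma}
\begin{proof}
Let $\XS=\{0,1,\dots,d\}$, with mass $0.9$ at $0$ and $0.1/d$ at each other point. Any class of reflexive relations on $\XS$ has slice dimension at most $d$. We index hypotheses by $A\subseteq[d]$. For equivalence relations, the target has one cluster, and $h_A$ separates $A$ from its complement. For orders, the target has $0$ on top, and $h_A$ is any order with exactly $A$ above $0$.

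In both cases the loss is symmetric and $\ell_{h_A}(x,0)=\one_A(x)$. Hence $g_A(x)=\int\ell_{h_A}(x,y)\,d\mu(y)$ is within $0.1$ of $0.9\cdot\one_A(x)$. Put $N_a=\sum_i\rho_i(\one[X_i=a]-\mu(a))$, so that $\Lambda(\ell_{h_A})=\sum_{a=0}^dg_A(a)N_a$ and $\sum_{a=0}^dN_a=0$. Then
\[
\max_A|\Lambda(\ell_{h_A})|\ge(0.45-0.2)\sum_{a=1}^d|N_a| .
\]
For $a\ge1$, the variance $V$ of $N_a$ has order $\rho^2n/d\ge\rho^2$, and $\Ep N_a^4\le3V^2+\rho^2V\lesssim V^2$. H\"older's inequality gives $\Ep|N_a|\gtrsim\rho\sqrt{n/d}$. The claim follows from the first inequality of Lemma~\ref{lem:sym}.
\end{proof}

\subsection{Equivalence Relations}

\begin{theorem}
\label{th:eq}
For every nearly regular $G$ and every $2\le d\le n$,
\[
\Deq(G,d)\asymp\sqrt{\frac dn}+\phi_G(d).
\]
\end{theorem}
\begin{proof}
For the lower bound, let $\mu$ be uniform on $[N]$ and let the target have one cluster. Let $\HS$ contain all equivalence relations whose clusters have at most $d$ elements. Its slice dimension is at most $d-1$, and each of its members has risk at least $1-d/N$. Whenever the instances are distinct, some member has training error $1-\phi_G(d)$. Letting $N\to\infty$ gives $\Deq(G,d)\ge\phi_G(d)$. Lemma~\ref{lem:classical} supplies the other term.

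For the upper bound, Lemmas~\ref{lem:trans} and~\ref{lem:phi} allow us to increase $d$ by a constant factor, so that it also bounds the VC dimension of the clusters. We may assume $\alpha\le\alpha_0$, since the defect is at most $1$. The traces of the clusters of $h$ partition $[n]$, and $\Gamma(wh)=\sum_T\Gamma_T$, with the sum taken over this partition. On the event of Lemma~\ref{lem:local}, we split the sum into three ranges, recalling that $t=3n\alpha\ln(1/\alpha)$.

At most $\alpha^{-0.4}$ parts have more than $\alpha^{0.4}n$ vertices. By \eqref{eq:large} and Cauchy--Schwarz, they contribute
\[
\lesssim\sqrt{t\alpha^{-0.4}\rho n}+t\alpha^{-0.4}\rho\lesssim n+t\alpha^{-0.4}\rho\lesssim n+\sqrt\alpha\,\rho n .
\]
At most $\alpha^{-0.6}$ parts have size in $(\alpha^{0.6}n,\alpha^{0.4}n]$. By \eqref{eq:medium} and the inequality $\sqrt\rho\le\alpha^{-0.15}+\alpha^{0.15}\rho$, they contribute
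\[
\lesssim\sum e(W)+n+t\alpha^{-0.75}+t\alpha^{-0.45}\rho\lesssim\sum e(W)+n+\sqrt\alpha\,\rho n .
\]
By \eqref{eq:small}, the remaining parts also contribute $\lesssim\sum e(W)+n+\sqrt\alpha\,\rho n$.

The sets $W$ lie in different parts, so they are disjoint. Lemma~\ref{lem:phi} gives
\[
\sum e(W)\le m\phi_G(80d)\le160\,m\phi_G(d),\qquad n\le8m\phi_G(d).
\]
Thus $|\Gamma(wh)|\lesssim m(\phi_G(d)+\sqrt\alpha)$ for all $h$ simultaneously. The complementary event adds at most $6\alpha m$ to the expectation. Substituting into \eqref{eq:reduction} completes the proof.
\end{proof}

\subsection{Total Orders: Lower Bound}

We want a class of orders that offers a binary choice inside each interval of a hierarchy, so that each level can fit the training labels a little. The obvious choice, whether to swap the two halves of an interval, makes the slice dimension grow with the number of levels. We instead sort points in the plane by height, and let each interval choose whether to tilt the direction in which height is measured.

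Fix a depth $L\ge1$. Let $\YS=\{0,1\}^L\times[0,1)$, with the uniform measure $\nu$. For $y=(u_1,\dots,u_L,v)$, $\omega\in\{0,1\}^L$ and $0\le j\le L$, define
\[
u(y)=\sum_{l=1}^Lu_l16^{1-l},\qquad
\theta_j=\sum_{i=1}^j\omega_i16^{1-i},\qquad
g_j(y)=v+\theta_ju(y),\qquad
b_j(y)=\lfloor16^{2j}g_j(y)\rfloor .
\]
Let $<_\omega$ be the lexicographic order on the keys $(b_1,u_1,\dots,b_L,u_L,v)$.

\begin{lemma}
\label{lem:crossing}
The down-sets of all the orders $<_\omega$ form a family of VC dimension at most $2$.
\end{lemma}
\begin{proof}
We show that each pair $y,z$ changes order at most once as $\omega$ increases lexicographically. If $u(y)=u(z)$, the pair is always ordered by $v$. Otherwise, let $l$ be the first digit at which they differ, say $u_l(y)=0$ and $u_l(z)=1$. Write $\delta u=u(z)-u(y)$ and $\delta v=v(z)-v(y)$. Then $\delta u\ge\frac{14}{15}16^{1-l}$.

Suppose that $y<_\omega z$ and $z<_{\omega'}y$, where $\omega$ and $\omega'$ first differ at index $i$, with $\omega_i=0$ and $\omega_i'=1$. The keys before level $i$ are common to both orders, so $y$ and $z$ agree on them. In particular, $l\ge i$.

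Under $\omega'$, the deciding key cannot be $u_l$. It is therefore some $b_{j'}$ with $i\le j'\le l$, and $\delta v+\theta'_{j'}\delta u<0$. Under $\omega$, the deciding key is either some $b_j$ with $i\le j\le l$, or it is $u_l$ and $b_l(y)=b_l(z)$. In both cases, $\delta v+\theta_j\delta u>-16^{-2l}$ for some $j\ge i$. Subtracting gives
\[
16^{-2l}>(\theta'_{j'}-\theta_j)\,\delta u\ge\big(\tfrac{14}{15}\big)^2\,16^{2-i-l}\ge196\cdot16^{-2l},
\]
a contradiction.

It follows that the sets of pairs inverted relative to $\omega=0$ are nested. Take three points $x,y,z$, listed in that initial order. Cutting out $\{y\}$ requires inverting $xy$ but not $yz$. Cutting out $\{x,z\}$ requires inverting $yz$ but not $xy$. These cannot both occur.
\end{proof}

A \emph{cell} of depth $j$ and \emph{type} $(\omega_1,\dots,\omega_j)$ is a nonempty level set of $(b_1,u_1,\dots,b_j,u_j)$. We regard the type as part of the cell. The only cell of depth $0$ is $\YS$. A cell of depth $j<L$ can be split into an ordered list of children in two ways, one for each value of $\omega_{j+1}$.

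A \emph{strategy} assigns a bit to every cell of depth less than $L$. Starting from $\YS$, split each cell that is reached according to its bit, and order each leaf by $v$. This defines a total order on $\YS$, with rank function $F(y)=\nu\{z:z\le y\}$. On a reached cell $Q$, the function $F$ takes values in $I_Q=[a_Q,a_Q+\nu(Q)]$. Here $a_Q$ is the measure of the points preceding $Q$, which depends only on $Q$ and its type.

Every down-set of a strategy is a down-set of some $<_\omega$. To see this, let $\omega$ be the type of the last leaf that the down-set meets. The down-set consists of an initial part of that leaf, together with the earlier siblings of the leaf and of its ancestors. All of these are the same under $<_\omega$. So Lemma~\ref{lem:crossing} applies to the down-sets of all strategies together.

Next we show that the bits have a substantial effect at every depth. Call a cell of depth $j$ \emph{full} if it is an entire level set of $(u_1,\dots,u_j,b_j)$ in $\{0,1\}^L\times\mathbb R$. A full cell has measure $p_j=512^{-j}$.

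\begin{lemma}
\label{lem:cells}
Let $0\le j<L$.
\begin{enumerate}
\item[(a)] Each type of length $j$ has at least $1/(2p_j)$ full cells.
\item[(b)] For each full cell $Q$ of depth $j$, there is a set $R_Q\subseteq Q\times I_Q$ of product measure $p_j^2/64$ with the following property. Let $(y,s)\in R_Q$, and let $Q'$ be the child containing $y$. If $Q$ uses bit $0$, then $s$ lies strictly above $I_{Q'}$. If $Q$ uses bit $1$, then $s$ lies strictly below $I_{Q'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose $y\in\YS$ and $z\in\{0,1\}^L\times\mathbb R$ agree on $(u_1,\dots,u_j,b_j)$. For $0\le i<j$,
\[
|g_i(z)-g_i(y)|\le16^{-2j}+(\theta_j-\theta_i)|u(z)-u(y)|
\le16^{-2j}+\big(\tfrac{16}{15}\big)^216^{-i-j}\le2\cdot16^{-i-j}.
\]
Assume that, for every $0\le i<j$, the number $16^{2i}g_i(y)$ is farther than $2\cdot16^{i-j}$ from the integers. Then $b_i(z)=b_i(y)$ for all these $i$. In particular $b_0(z)=0$, so $z\in\YS$. Hence the cell of $y$ is full. Each $16^{2i}g_i(y)$ is uniform modulo $1$, so the assumption fails on a set of measure at most $\sum_{i<j}4\cdot16^{i-j}<1/2$.

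(b) On $Q$, the variable $\zeta=16^{2j}g_j-b_j$ is uniform on $[0,1)$ and independent of the uniform digits $u_{j+1},\dots,u_L$. Define
\[
R_Q=\{y\in Q:u_{j+1}=1,\ \zeta<1/4\}\times\big(a_Q+p_j/4,\ a_Q+3p_j/8\big).
\]
With bit $0$, the children are sorted first by $\lfloor256\zeta\rfloor$. The set $\{\zeta<1/4\}$ is a union of initial children, so $I_{Q'}$ ends at or before $a_Q+p_j/4$.

With bit $1$, we have $16^{2j}g_{j+1}=c_Q+\zeta+u_{j+1}+\eta$ on $Q$, where $c_Q$ is constant and $0\le\eta\le1/15$. Since $3/4+1/15<1-1/256$, every point with $u_{j+1}=0$ and $\zeta<3/4$ has a smaller key $b_{j+1}$ than $y$. These points have measure $3p_j/8$, so $I_{Q'}$ begins at or after $a_Q+3p_j/8$.
\end{proof}

In particular, $R_Q$ is disjoint from $R_{Q''}$ for every full proper descendant $Q''$ of $Q$. Different levels can therefore be fitted to disjoint sets of examples.

\begin{theorem}
\label{th:ordlower}
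For every nearly regular $G$ and every $3\le d\le n$,
\[
\Dord(G,d)\gtrsim\sqrt{\frac dn}+\sqrt{\frac dm}\,\ln\frac nd .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:classical}, it suffices to obtain the second term when $n/d$ exceeds a large constant and $\rho\le\ln^2(n/d)$. Let
\[
q=\lfloor(d-1)/2\rfloor,\qquad B=4\rho,\qquad\kappa_j=\frac{mp_j^2}{128\,qB^2}.
\]
Then $\kappa_0\ge\sqrt{n/d}$. Let $L$ be the number of indices $j\ge0$ with $\kappa_j\ge1$, so that $L\gtrsim\ln(n/d)$.

\emph{The class.} The space consists of $B$ blocks of equal mass. Each block has $q+1$ components. One is a \emph{reference} interval $[0,1)$, which carries half the mass of the block. The others are $q$ copies of $\YS$, which share the other half equally. The measure is uniform within each component.

A hypothesis chooses one strategy for each copy in each block. A point $y$ in a copy has score $F(y)$, and a reference point $s$ has score $s$. Points are sorted by block, then by score, then by component, and then by the order within the component. A set shattered by the slices at $x$ must lie in the block of $x$. It has at most one reference point and, by Lemma~\ref{lem:crossing}, at most two points in each copy. So the slice dimension is at most $2q+1\le d$.

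Lift this finite class by an independent uniform coordinate $\xi\in[0,1]$. Let the target sort points by $\xi$, with ties broken by a fixed hypothesis. We call the remaining coordinates of an instance its \emph{position}. Positions are almost surely distinct, so every hypothesis has risk $1/2$. Hence $2m\Delta(h)$ is a sum over the edges, in which an edge contributes $+1$ if $h$ orders it correctly and $-1$ otherwise.

\emph{Useful edges.} Call an edge \emph{useful} if its endpoints lie in the same block, exactly one is a reference point, and no other neighbor of either endpoint lies in that block. Useful edges are vertex-disjoint. Each belongs to one copy, in which it defines a point $(y,s)\in\YS\times[0,1)$. Let $\tau_e=1$ if the target puts the non-reference endpoint first, and let $\tau_e=-1$ otherwise. The edge almost surely contributes $\tau_e\sgn(s-F(y))$. Given the positions, the $\tau_e$ are independent uniform signs.

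We will select a hypothesis $\hat h$ using only the positions, these signs and independent coins. Edges that are not useful then contribute zero in expectation. Indeed, an edge between two blocks is ordered in the same way by all hypotheses. A non-useful edge within a block shares no vertex with a useful edge, so the $\xi$-coordinates of its endpoints are independent of $\hat h$ and the positions.

\emph{The selection.} In each copy, we build the strategy from the top down. For a full cell $Q$, let $\Sigma_Q$ be the sum of $\tau_e$ over the useful edges of that copy that fall in $R_Q$. On reaching $Q$, choose bit $0$ if $\Sigma_Q>0$ and bit $1$ if $\Sigma_Q<0$. Toss a fair coin if $\Sigma_Q=0$ or if $Q$ is not full. By Lemma~\ref{lem:cells}(b), the edges in $R_Q$ contribute exactly $|\Sigma_Q|$, regardless of later choices.

Condition on the positions. The sets $R_Q$ of the reached cells are disjoint, so no sign is read twice. Given the coins and the signs that were read, the unread signs remain uniform, and they contribute zero in expectation. Each chosen bit is fair given the earlier choices. Thus a full cell $Q$ of depth $j$ is reached with probability $2^{-j}$, independently of $\Sigma_Q$. Therefore
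\begin{equation}
\label{eq:gain}
2m\,\Ep\Delta(\hat h)=\sum_{\text{copies}}\ \sum_{j=0}^{L-1}2^{-j}\sum_{Q\text{ full, of depth }j}\Ep|\Sigma_Q| .
\end{equation}

\emph{The gain in one cell.} Let $N_Q$ be the number of terms in $\Sigma_Q$. The endpoints of a given edge form a point of $R_Q$, in the given copy, with probability
\[
2\cdot\frac1{2qB}\cdot\frac1{2B}\cdot\frac{p_j^2}{64}=\frac{\kappa_j}m .
\]
Independently, their other neighbors avoid the block with probability at least $1-2\rho/B=1/2$. Hence $\Ep N_Q\ge\kappa_j/2$. Since useful edges are vertex-disjoint, $\Ep N_Q^2\le\kappa_j+\kappa_j^2\le2\kappa_j^2$. By the inequalities of Khintchine and H\"older,
\[
\Ep|\Sigma_Q|\gtrsim\Ep\sqrt{N_Q}\ge\frac{(\Ep N_Q)^{3/2}}{(\Ep N_Q^2)^{1/2}}\ge\frac{\sqrt{\kappa_j}}4 .
\]
There are $Bq$ copies. By Lemma~\ref{lem:cells}(a), each has at least $2^j/(2p_j)$ full cells of depth $j$. So \eqref{eq:gain} is
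\[
\gtrsim Bq\sum_{j<L}\frac{\sqrt{\kappa_j}}{p_j}\asymp L\sqrt{qm}.
\]
Dividing by $2m$ completes the proof.
\end{proof}

\subsection{Total Orders: Upper Bound}

We now show that no class of orders behaves worse. Lift the class by an independent uniform coordinate. The loss still has the form $f_0+wh$, now with $w=0$ on pairs whose original coordinates coincide. After lifting, two independent instances are almost surely distinct. The rank $F_h(x)=\mu\{y:y\le_hx\}$ is then uniform on $[0,1]$, because its $k$th moment is $1/(k+1)$. Thus $A_h(s)=\{F_h\le s\}$ is a down-set of measure $s$ for $0<s\le1$. We set $A_h(0)=\emptyset$.

We need a covering bound with no logarithmic factor. It is analogous to the classical bound for monotone functions.

\begin{lemma}
\label{lem:net}
Suppose the down-sets have VC dimension at most $d$. For every integer $J\ge0$, there is a map $\pi_J:\HS\to\HS$ with at most $\exp(Cd2^J)$ values such that, for every $h$,
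\[
|h-\pi_Jh|\le\sum_{k=1}^{2^J}\one_{D_k\times D_k}.
\]
Each $D_k=D_k(h)$ has measure at most $3\cdot2^{-J}$, and has the form $(A_1\cup A_2)\setminus(A_3\cap A_4)$ for down-sets $A_1,\dots,A_4$. In particular, $P|h-\pi_Jh|\le9\cdot2^{-J}$.
\end{lemma}
\begin{proof}
Let $\epsilon_j=2^{-J}8^{j-J}$. For $j=0,\dots,J$, we construct successively finer partitions of $\HS$. At stage $j$, any $h,h'$ in the same part will satisfy $\mu(A_h(s)\triangle A_{h'}(s))\le\epsilon_j$ for all multiples $s$ of $2^{-j}$. The trivial partition works for $j=0$.

Take a part from stage $j-1$ and fix a member $g$. For an odd multiple $s$ of $2^{-j}$, put $s_\pm=s\pm2^{-j}$ and $I=A_g(s_+)\setminus A_g(s_-)$. Every $h$ satisfies $A_h(s_-)\subseteq A_h(s)\subseteq A_h(s_+)$. So, for $h$ in this part, $A_h(s)$ and $A_g(s_-)$ differ outside $I$ on measure at most $2\epsilon_{j-1}$. The sets $A_h(s)$ of two members therefore differ outside $I$ on measure at most $4\epsilon_{j-1}=\epsilon_j/2$.

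To obtain the same bound inside $I$, apply Fact~\ref{fact:vc}(a) to $\mu(\cdot\mid I)$, with accuracy $\epsilon_j/(2\mu(I))=16^{j-J}/4$. This requires at most $\exp(Cd(J-j+1))$ subfamilies. Take the common refinement over the $2^{j-1}$ values of $s$. The logarithm of the final number of parts is at most
\[
\sum_{j=1}^JCd\,2^{j-1}(J-j+1)\lesssim d2^J .
\]

Let $h'=\pi_Jh$ be a fixed representative of the part containing $h$. With $s_k=k2^{-J}$, define
\[
D_k=\big(A_h(s_k)\cup A_{h'}(s_k)\big)\setminus\big(A_h(s_{k-1})\cap A_{h'}(s_{k-1})\big).
\]
Then $\mu(D_k)\le2^{-J}+2\epsilon_J=3\cdot2^{-J}$. For each $x$, the set $\{k:x\in D_k\}$ is the integer interval whose endpoints are $\min\{k:x\in A_h(s_k)\}$ and $\min\{k:x\in A_{h'}(s_k)\}$. If the intervals of $x$ and $y$ are disjoint, then $h$ and $h'$ order $x$ and $y$ in the same way.
\end{proof}

\begin{theorem}
\label{th:ord}
For every nearly regular $G$ and every $3\le d\le n$,
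\[
\Dord(G,d)\asymp\sqrt{\frac dn}+\sqrt{\frac dm}\,\ln\frac nd .
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{th:ordlower}. For the upper bound, increase $d$ by a constant factor, so that it bounds the VC dimension of the down-sets and of the sets $(A_1\cup A_2)\setminus(A_3\cap A_4)$. This is possible by Lemma~\ref{lem:trans} and Sauer's lemma. As before, we may assume $\alpha\le\alpha_0$. Choose $J$ with $\sqrt\alpha/2<2^{-J}\le\sqrt\alpha$, and set $\pi_{-1}h=0$.

For $0\le j\le J$, the increment $w(\pi_jh-\pi_{j-1}h)$ takes at most $\exp(Cd2^j)$ values and has second moment $\lesssim2^{-j}$. By Lemma~\ref{lem:max},
\begin{equation}
\label{eq:chain}
\Ep\max_h|\Gamma(w\,\pi_Jh)|\lesssim\sum_{j=0}^J\big(\sqrt{md}+\rho d2^j\big)\lesssim\sqrt{md}\,\ln(1/\alpha)+\rho\sqrt{dn}.
\end{equation}

For the remainder, let $Y=\max_DS(\one_{D\times D})$, where $D$ ranges over all the sets $D_k(h)$ at level $J$. Then $|\Gamma(w(h-\pi_Jh))|\le2^JY$. We bound $\Ep Y$ using Lemma~\ref{lem:sym}. The means satisfy $m\mu(D)^2\le9\alpha m\lesssim\rho d$. The linear part is
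\[
\Lambda(\one_{D\times D})=\mu(D)\sum_i\rho_i\big(\one_D(X_i)-\mu(D)\big).
\]
By Fact~\ref{fact:vc}(b), the expected maximum of its absolute value is $\lesssim\sqrt\alpha\,\rho\sqrt{dn}=\rho d$.

The same fact shows that the largest trace of a set $D$ has expected size $\lesssim\sqrt\alpha\,n$. By McDiarmid's inequality, this size exceeds $\alpha^{0.4}n$ with probability at most $\exp(-\alpha^{0.8}n/2)\le\exp(-\alpha^{-0.2}/2)\le\alpha$. So, except with probability $7\alpha$, bound \eqref{eq:medium} with $w\equiv1$ applies to every such trace. In that bound,
\[
e(W)\le80d\rho,\qquad e(T)\le Y,\qquad t\alpha^{0.15}\lesssim d .
\]
The exceptional event contributes at most $7\alpha m\lesssim\rho d$. Altogether,
\[
\Ep Y\lesssim\rho d+t\sqrt\rho+\sqrt{t\,\Ep Y},
\qquad\text{and hence}\qquad
\Ep Y\lesssim\rho d+t\sqrt\rho .
\]
Thus $2^J\Ep Y\lesssim\rho\sqrt{dn}+\sqrt{md}\,\ln(1/\alpha)$. Add this to \eqref{eq:chain} and substitute into \eqref{eq:reduction}.
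\end{proof}

\subsection{Discussion of Bounds}

Theorem~\ref{th:eq} shows that no bound expressed through $n$, $m$, $\rho$ and $d$ alone is sharp for equivalence relations. Its lower bound also contradicts the general Rademacher bound in Section~4.2 of \citet{london13}. That result bounds the defect, uniformly over $\HS$ and with probability $1-\delta$, by
\[
\frac2m\,\Ep\sup_h\Big|\sum_{(i,j)\in E}\sigma_{ij}\,\ell_h(X_i,X_j)\Big|+\sqrt{\frac{\rho+1}{2m}\ln\frac1\delta},
\]
with an independent sign on each \emph{edge}. Let $G$ be a disjoint union of $d$-cliques, and take the class from the proof of Theorem~\ref{th:eq}. It realizes at most $d^n$ patterns on $E$. By the maximal inequality for finite classes, the displayed expression is $O(\sqrt{\ln(d)/d}+\sqrt{\ln(1/\delta)/n})$. Yet, with probability tending to $1$ as $N\to\infty$, some hypothesis has training error $0$ and risk at least $1-d/N$.

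The step that fails is the exchange of a single example with its ghost copy, which changes the joint law when examples share instances. The fractional Rademacher bound of \citet{usunier06} does not use this step, and neither do the stability bounds of \citet{london13}.

Our upper bounds never use transitivity of the target, so they hold for any $r$. Transitivity of the hypotheses is essential. Repeat the lower bound of Theorem~\ref{th:eq} with all reflexive symmetric relations in which each point is related to at most $d$ others. This class has slice dimension at most $d$, and it can fit any $d$ matchings of $G$. Its defect is therefore $\gtrsim\min\{1,d/\rho\}$, however well $G$ expands.

Our lower bounds concern uniform convergence, and they do not rule out better guarantees for particular learning algorithms. We also leave open the sharp rates on highly irregular graphs.

\section{On Subsampling and the Number of Labels}
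\label{sec:subsampling}

We now ask how many labels are needed to match the rate $\sqrt{d/n}$ of the complete graph. For orders, Theorem~\ref{th:ord} gives the same answer for all nearly regular labelers. For equivalence relations, Lemma~\ref{lem:phi} shows that each of them incurs a term of order at least $n/m$. A labeler that picks its $m$ pairs uniformly at random, without replacement, incurs no more.

\begin{lemma}
\label{lem:random}
Let $G$ be uniformly distributed over the graphs with $n$ vertices and $m\ge3n\ln n$ edges, and let $2\le d\le n$. With probability at least $1-2/n$, the graph $G$ is nearly regular and $\phi_G(d)\lesssim n/m+\sqrt{d/n}$.
\end{lemma}

The proof is in Appendix~\ref{sec:appendix}. For comparison, consider a labeler that divides the instances into equal batches and labels all pairs within each batch.

\begin{corollary}
Let $n\to\infty$ with $3\le d\le n/\ln^2n$, and consider nearly regular labelers.
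\begin{enumerate}
\item[(a)] $\Dord(G,d)=O(\sqrt{d/n})$ if and only if $m=\Omega(n\ln^2(n/d))$.
\item[(b)] $\Deq(G,d)=O(\sqrt{d/n})$ requires $m=\Omega(n^{3/2}/\sqrt d)$. The random labeler attains this rate with probability $1-o(1)$ once $m\ge3n^{3/2}/\sqrt d$.
\item[(c)] For the batch labeler, $\Deq(G,d)=O(\sqrt{d/n})$ if and only if $m=\Omega(n^{3/2}\sqrt d)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{th:ord}. Part (b) follows from Theorem~\ref{th:eq} and Lemmas~\ref{lem:phi} and~\ref{lem:random}. For (c), it suffices to show that $\phi_G(d)\asymp\min\{1,d/\rho\}$. Each vertex has fewer than $d$ neighbors in its own part, which gives the upper bound. The lower bound follows from $\phi_G(\rho+1)=1$ and Lemma~\ref{lem:phi}.
\end{proof}

For example, take $d=n^{1/3}$ and batches of size $d$, and give the random labeler the same number of labels. Both labelers have effective training size $\Theta(n)$, and both have worst-case defect $\Theta(n^{-1/3})$ for total orders. For equivalence relations, the random labeler again achieves $\Theta(n^{-1/3})$, while the worst-case defect of the batch labeler is $1$.

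\appendix
\section{Proof of Lemma~\ref{lem:random}}
\label{sec:appendix}

Each degree is hypergeometric with mean $2m/n\ge6\ln n$. By the Chernoff bound, it exceeds twice its mean with probability at most $n^{-2}$. So $G$ is nearly regular with probability at least $1-1/n$.

Let $k=\lceil\max\{6,\ e^2(m/n)\sqrt{d/n}\}\rceil$. Any $a$ given pairs are all edges with probability at most $(m/\binom n2)^a$. Hence a given set of $s$ vertices, where $2\le s\le d$, spans at least $ks$ edges with probability at most
\[
\left(\frac{e\binom s2m}{ks\binom n2}\right)^{ks}
\le\left(\frac{esm}{kn^2}\right)^{ks}
\le\left(\frac1e\sqrt{\frac sn}\right)^{6s}.
\]
There are at most $(en/s)^s$ such sets, so the total failure probability is at most
\[
\sum_{s=2}^d\big(e^{-5}s^2/n^2\big)^s\le1/n .
\]
Outside this event, every partition into sets of size at most $d$ retains at most $kn$ edges. Therefore $\phi_G(d)\le kn/m\lesssim n/m+\sqrt{d/n}$. \qed

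\end{document}
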